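\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\CC}{\mathbb C}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\NN}{\mathbb N}
\newcommand{\Qb}{\overline{\mathbb Q}}
\newcommand{\mm}{\mathfrak m}
\DeclareMathOperator{\mldeg}{mldeg}
\DeclareMathOperator{\mldrop}{mldrop}
\DeclareMathOperator{\nvol}{nvol}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\Lie}{Lie}

\title{\textbf{Ehrhart Theory of Maximum Likelihood Degrees}}
\author{Claude}
\date{Autonomous unpublished manuscript}

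\begin{document}
\maketitle

\begin{abstract}
We consider the log-linear models, with standard scaling, defined by the dilates $tP$ of a lattice polytope of any dimension $d$. We prove that their maximum likelihood (ML) degree agrees with a quasi-polynomial in $t$ outside an exceptional set that has $O(X^\varepsilon)$ elements up to $X$ for every $\varepsilon>0$. Assuming the Zilber--Pink conjecture for tori, a proof of which was recently announced, we show that the exceptional set is finite. Unconditionally and for all $t$, the ML degree is $\lambda(P)t^d+O(t^{d-1})$, where the positive integer $\lambda(P)$ counts the critical points of an explicit model on the vertices of $P$. Quasi-polynomiality holds in the same sense for the Euler characteristic of any sparse polynomial system whose exponents and coefficients are polynomials in $t$.
\end{abstract}

\section{Introduction}

A lattice polytope $P$ determines a \emph{toric variety} and a \emph{log-linear model} whose states are the lattice points of $P$. The \emph{maximum likelihood degree} of the model counts the complex solutions of its score equations for generic data \cite{CHKS}. For a generic scaling this number is the normalized volume of $P$, and it is smaller exactly on the principal $A$-determinant \cite{ABB}. However, the model that $P$ defines by itself has the \emph{standard scaling}, in which all weights equal one. This scaling is often far from generic.

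Am\'endola and Oldekop \cite{AO} found that 2784 of the 4319 reflexive polyhedra exhibit an ML degree drop with the standard scaling. They also obtained closed formulas for several families. For the dilated cube $[-t,t]^d$ their results give the ML degree $(2t)^d$, whereas the degree is $d!\,(2t)^d$. Later work describes how the ML degree of a fixed polytope varies with the scaling \cite{TW} and under passage to faces \cite{AOW}. It is natural to ask whether the ML degree of the standard scaling obeys a law valid for all polytopes.

The basic law for invariants of lattice polytopes is Ehrhart's theorem on dilation. We prove its analogue for the ML degree in every dimension. The function $t\mapsto\mldeg(tP)$ agrees with a quasi-polynomial outside a sparse set of $t$. This set is finite if the Zilber--Pink conjecture holds for tori. We determine the leading term for all $t$ without any hypothesis, and we show that the period can exceed one. It follows that the dilates exhibiting an ML degree drop have a rational frequency. Our proofs give no effective bound on the period or on the exceptional set.

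Brion's formula \cite{Brion} turns the score equations of $tP$ into an intersection of a variety of bounded degree with the subgroup $y=x^t$. We treat all intersections of this kind. The result is an algebro-geometric counterpart of the theorems of Chen, Li and Sam \cite{CLS} and of Calegari and Walker \cite{CW} on polynomial families of polytopes. The main step writes the number of solutions as a tropical degree minus a correction supported on an \emph{unlikely intersection}. For one variable, multiple roots of sparse polynomials were related to unlikely intersections by Amoroso, Sombra and Zannier \cite{ASZ}; see \cite{BCO} for tangencies with curves and a conjecture in higher dimension. Our varieties move with $t$, so the Zilber--Pink conjecture does not apply to them directly.

In Section \ref{s2} we state the results. Section \ref{s3} controls unlikely intersections outside a sparse set, and Section \ref{s4} deduces quasi-polynomiality. The leading coefficient is computed in Section \ref{s5}. In Section \ref{s6} we prove the conditional finiteness of the exceptional set. Examples follow in Section \ref{s7}.

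\section{Log-Linear Models of Dilated Polytopes}\label{s2}

Let $P\subseteq\RR^d$ be a $d$-dimensional lattice polytope, and put
\[
f_t(x)=\sum_{m\in tP\cap\ZZ^d}x^m .
\]
For $t\ge d$ the lattice points of $tP$ affinely generate $\ZZ^d$. Then $\mldeg(tP)$ is the number of $x\in(\CC^*)^d$ with $f_t(x)\neq0$ that solve the \emph{score equations}
\begin{equation}\label{score}
x_i\,\partial_{x_i}\log f_t=b_i,\qquad i=1,\dots,d,
\end{equation}
for generic $b\in\CC^d$. The \emph{ML degree drop} is $\mldrop(tP)=\nvol(P)t^d-\mldeg(tP)$.

We refer to the following form of the Zilber--Pink conjecture for tori.
\begin{quote}
(ZP) If an irreducible variety $V\subseteq(\CC^*)^N$ lies in no proper algebraic subgroup, then the points of $V$ in algebraic subgroups of codimension greater than $\dim V$ are not Zariski dense in $V$.
\end{quote}
Dill and Ottolini \cite[Section 1]{DO} report that proofs of a statement implying (ZP) were announced by Alp\"oge and a collaborator, and by OpenAI, the latter with a formalization. We have not examined these proofs, so we keep (ZP) as an explicit hypothesis.

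\begin{definition}
A subset of $\NN$ is \emph{sparse} if it has $O_\varepsilon(X^\varepsilon)$ elements up to $X$ for every $\varepsilon>0$. A statement holds \emph{for almost all $t$} if the set of $t\in\NN$ where it fails is sparse, and is moreover finite if (ZP) is true.
\end{definition}

\begin{theorem}\label{main}
For every lattice polytope $P$ there is a quasi-polynomial $q_P$ such that
\[
\mldeg(tP)=q_P(t)
\]
for all $t$ outside a sparse set. If \textup{(ZP)} is true, then this equality holds for all sufficiently large $t$.
\end{theorem}

For a vertex $v$ of $P$, let $c_v(x)$ be the rational generating function of the lattice points in the cone spanned by $P-v$. Brion's formula states that
\begin{equation}\label{brion}
f_t(x)=F(x,x^t),\qquad\text{where}\quad F(x,y)=\sum_v c_v(x)\,y^v .
\end{equation}
For fixed $x$, the Laurent polynomial $F(x,\cdot)$ defines a scaled model on the vertices of $P$.

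\begin{definition}
We write $\lambda(P)$ for the number of $y\in(\CC^*)^d$ with $F(x,y)\ne0$ and $y_i\partial_{y_i}\log F=b_i$ for all $i$, where $x$ and $b$ are generic.
\end{definition}

Thus $\lambda(P)$ is the ML degree of the vertex model times the index of the lattice affinely generated by the vertices. By \cite[Theorem 6]{AOW} and \cite{ABB}, we have $1\le\lambda(P)\le\nvol(P)$. The upper bound is attained unless the principal $A$-determinant of the vertex set vanishes identically at $(c_v(x))_v$.

\begin{theorem}\label{lead}
Unconditionally, and with no exceptional set,
\[
\mldeg(tP)=\lambda(P)\,t^d+O(t^{d-1}).
\]
In particular, $q_P$ has degree $d$ and constant leading coefficient $\lambda(P)$.
\end{theorem}

A nonzero polynomial has finitely many roots, so Theorem \ref{main} has the following consequence.

\begin{corollary}
The set of $t$ for which $tP$ exhibits an ML degree drop differs from a union of residue classes to a single modulus by a sparse set. Under \textup{(ZP)} it differs by a finite set.
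\end{corollary}

We now describe the general setting. Let $K$ be the algebraic closure of $\CC(t)$, realized as the field of germs of algebraic functions at $t=+\infty$. Let $G$ be the torus of dimension $N$. A constructible set $V\subseteq G$ over $K$ specializes to a set $V_t\subseteq G(\CC)$ for all large real $t$. By quantifier elimination, a first-order statement with parameters in $K$ holds over $K$ if and only if it holds over $\CC$ for all large $t$. We use this tacitly for dimensions, irreducibility, smoothness and ranks.

Let $A(t)$ be a matrix over $\ZZ[t]$ with $N$ columns, and let $\pi_t(z)=z^{A(t)}$ be the monomial map given by its rows. For a vector $\zeta$ of roots of unity we call
\[
H_t=\{z\in G(\CC)\mid\pi_t(z)=\zeta\}
\]
a \emph{binomial system}. Its \emph{rank} is the rank of $A(t)$ over $\QQ(t)$. We translate all tangent spaces to $\Lie G$, so that the differential of $\pi_t$ is $A(t)$.

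\begin{theorem}\label{count}
Let $V\subseteq G$ be constructible over $K$, and let $H_t$ be a binomial system.
\begin{itemize}
\item[(i)] If $V_t\cap H_t$ is finite for all large $t$, then its cardinality agrees with a quasi-polynomial for almost all $t$.
\item[(ii)] In general, the Euler characteristic $\chi(V_t\cap H_t)$, taken additively on constructible sets, agrees with a quasi-polynomial for almost all $t$.
\end{itemize}
\end{theorem}

This covers every system of Laurent polynomials $\sum_j c_j(t)x^{a_j(t)}$ with $c_j\in\CC[t]$ and $a_j\in\ZZ[t]^d$. One simply introduces a new coordinate for each monomial.

\begin{proof}[Proof of Theorem \ref{main} from Theorem \ref{count}]
Let $Q(x)$ be a common denominator of the $c_v$. On $U=\{(x,y)\mid Q\ne0,\ F\neq0\}$ put $\alpha_i=x_i\partial_{x_i}\log F$ and $\beta_i=y_i\partial_{y_i}\log F$. Choose $\xi\in\CC^d$ with algebraically independent coordinates. Since $f_t$ has rational coefficients, $b=t\xi$ is generic for every $t\ge1$. In particular, no solution of \eqref{score} lies on the hypersurface $Q=0$. By \eqref{brion}, for large $t$ we have $\mldeg(tP)=\#(V_t\cap H_t)$, where
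\begin{equation}\label{VH}
V=\{(x,y)\in U\mid t^{-1}\alpha+\beta=\xi\},\qquad H_t=\{x^ty^{-1}=1\}.
\end{equation}
Now apply Theorem \ref{count}(i).
\end{proof}

\section{Unlikely Intersections}\label{s3}

All exceptional values of $t$ come from the following theorem.

\begin{theorem}\label{unlikely}
Let $H_t$ be a binomial system of rank $n$, and let $V\subseteq G$ be constructible over $K$ with $\dim V<n$. There is a finite set $M\subseteq\ZZ^N\setminus\{0\}$ such that, for almost all $t$, every $z\in V_t\cap H_t$ satisfies $z^m=1$ for some $m\in M$.
\end{theorem}

Enlarging $H_t$, we may assume in the proof that $\zeta=1$ and that $A(t)$ has $n$ rows. In this section we show that the exceptional set is sparse. Its finiteness under (ZP) is proved in Section \ref{s6}.

For an irreducible variety $V$ and a subtorus $T$, let $e_V(T)$ be the generic fiber dimension of $V\to G/T$. We need a standard consequence of the weak conjecture on intersections with tori.

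\begin{lemma}\label{weak}
Given $N$ and $D$, there is a finite set $\mathcal S$ of subtori of $G$ with the following property. Let $V\subseteq G$ be an irreducible variety of degree at most $D$ over an algebraically closed field of characteristic zero. For every $z\in V$ and every subtorus $T$ there is $T'\in\mathcal S$ with
\[
\dim_z(V\cap zT')\ \ge\ \dim_z(V\cap zT)+\dim T'-\dim(T\cap T').
\]
\end{lemma}

\begin{proof}
By \cite[Theorem 4.6]{Kirby} there are finitely many proper subtori $J$, depending only on $N$ and $D$, such that every component $Y$ of $V\cap zT$ with $\dim Y>\dim V+\dim T-N$ lies in a coset of some $J$. Let $Y$ be a component of largest dimension through $z$. If $\dim Y=\dim V+\dim T-N$, take $T'=G$. Otherwise $Y$ lies in a component of some $V\cap zJ$, which has bounded degree. Apply induction on $N$ to the translate of this component in $J$ and to the identity component of $T\cap J$.
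\end{proof}

The next argument combines point counting with Ax's theorem. Similar definable sets occur in work of Bays and Habegger \cite{BH}, and the transcendence count is close to that of Bays, Kirby and Wilkie \cite{BKW}.

Definability refers to the o-minimal structure $\RR_{\mathrm{an},\exp}$, which has analytic cell decomposition \cite{DM}. A \emph{block} of dimension $b$ is a connected definable open subset of a semialgebraic set that has dimension $b$ at each point. We use the Pila--Wilkie theorem in the following form \cite[Theorem 3.6]{Pila}. Given a definable set $Z$ and $\varepsilon>0$, the rational points of $Z$ of height at most $X$ are covered by $O(X^\varepsilon)$ blocks contained in $Z$, taken from finitely many definable families.

\begin{proof}[Proof of Theorem \ref{unlikely} with a sparse exceptional set]
We use induction on $N$ and then on $\dim V$. We may assume that $V$ is closed, irreducible and contained in no proper algebraic subgroup. It suffices to treat a dense open subset of $V$.

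For a subtorus $T$, let $r(T)$ be the rank over $\QQ(t)$ of $A(t)$ on $\Lie T$. The image of $H_t$ in $G/T$ lies in a binomial system of rank $n-r(T)$. If $\dim V-e_V(T)<n-r(T)$ for some $T\ne1$, we are done by induction on $N$. So we may assume that $e_V(T)<r(T)$ for all $T\neq1$. In particular $r(T)>0$.

Choose a dense open set $V^\circ\subseteq V$ on which $\dim_z(V\cap zT')=e_V(T')$ for all $T'\in\mathcal S$. Then
\begin{equation}\label{fib}
\dim_z(V\cap zT)<r(T)\qquad\text{for all }z\in V^\circ\text{ and }T\neq1.
\end{equation}
Indeed, if Lemma \ref{weak} gives $T'=1$, then the left side is zero. Otherwise it is less than $r(T')-\dim T'+\dim(T\cap T')\le r(T)$. Torsion points are dense only in torsion cosets \cite{Laurent}, so we may also assume that $V^\circ$ contains no torsion point.

For $t_0$ large, let $Z$ be the set of $(t,\kappa)\in(t_0,\infty)\times\RR^n$ for which some $u\in\CC^N$ satisfies
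\[
\operatorname{Re}u\in[0,1)^N,\qquad z=e^{2\pi iu}\in V^\circ_t,\qquad A(t)u=\kappa .
\]
This set is definable, and we choose $u$ as a definable function on it. Let $k\ge1$ bound the degree of $A(t)$. Each integer $t\in(t_0,X]$ with $V_t^\circ\cap H_t\ne\emptyset$ gives an integer point of $Z$ of height $O(X^k)$. It remains to bound the number of values of $t$ at the integer points of a block $W\subseteq Z$, uniformly in a definable family.

Let $b=\dim W\ge1$. A dense open definable subset of $W$ is an analytic manifold on which $u$ is analytic. We claim that $t$ or $u$ is constant on each connected chart of it. Suppose not. The characters $m$ for which $m\cdot u$ is constant cut out a subtorus $T\ne1$. Ax's theorem \cite[Theorem 3]{Ax} gives
\[
\trdeg_\CC\CC(u,z)\ge\dim T+\rk(\partial u),
\]
where $\partial u$ is the Jacobian matrix. Adjoining $t$ and $\kappa$ raises the Jacobian rank to $b$, and raises the transcendence degree by at least as much. Since $W$ is a block, $\trdeg_\CC\CC(t,\kappa)=b$. Hence $(u,z)$ has transcendence degree at least $\dim T$ over $\CC(t,\kappa)$.

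On the other hand, $u$ lies in a constant translate of $\Lie T$ and solves $A(t)u=\kappa$. So $u$ contributes at most $\dim T-r(T)$. The point $z$ lies in the intersection of $V^\circ$ with a constant coset of $T$. By \eqref{fib}, it contributes less than $r(T)$. This contradiction proves the claim.

If $u$ is constant on a chart, then $\kappa=A(t)u$ forces $b=1$. Thus for $b\geq2$ the function $t$ takes finitely many values on a dense subset of $W$, and so it is constant. For $b=1$, the sets where $t$ and where $u$ is locally constant are open and disjoint, and they cover all but finitely many points. By o-minimality, $W$ is a union of boundedly many points and connected pieces, and on each piece $t$ or $u$ is constant.

Suppose that $u$ is constant on a piece with more than $k$ integer points. Then the polynomial $A(t)u$ has rational coefficients. The coefficient matrices of $A(t)$ have no common kernel, because $r(T)>0$ for $T\ne1$. Therefore $u\in\QQ^N$. The torsion point $e^{2\pi iu}$ lies in $V_t^\circ$ for an interval of $t$, hence in $V^\circ$ by analytic continuation. This was excluded, and the bound follows.
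\end{proof}

\section{Counting Solutions}\label{s4}

In this section we deduce Theorem \ref{count} from Theorem \ref{unlikely}. By \emph{splitting} we mean treating separately the substitutions $t\mapsto Dt+r$ for $0\le r<D$. This does not affect the assertion of Theorem \ref{count}.

\begin{lemma}\label{normal}
After splitting, a binomial system is empty or is given by a matrix with linearly independent rows.
\end{lemma}

\begin{proof}
Write $A=CB$, where the rows of $B$ form a basis of the row module of $A$ over $\QQ[t]$. Scale $B$ so that $C$ has entries in $\ZZ[t]$. There are a matrix $E$ over $\ZZ[t]$ and an integer $D>0$ with $EC=D\cdot\mathrm{Id}$. After splitting modulo $D$ we have $C=C_0+DC_1(t)$ with $C_0=C(0)$ and $C_1$ integral. The row lattice of $C_0$ contains $D\ZZ^n$, where $n$ is the rank. Let $R=UC_0$ be a basis of this lattice, with $U$ integral. Then
\[
RB=U(\mathrm{Id}-C_1E)A,\qquad A=(CR^{-1})RB,
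\]
and both transition matrices have entries in $\ZZ[t]$. So $z^A=\zeta$ is equivalent to $z^{RB}=\eta$ together with a compatibility condition. Both $\eta$ and this condition depend only on $t$ modulo the order of $\zeta$, and we split once more.
\end{proof}

Let $Y\subseteq G$ be irreducible of dimension $n$, and let $A$ be an integer $n\times N$ matrix. The formula of Sturmfels and Tevelev \cite[Theorem 1.1]{ST} gives
\begin{equation}\label{trop}
\deg\bigl(z^A\colon Y\to(\CC^*)^n\bigr)=\sum_{\sigma:\ \gamma\in A\sigma}m_\sigma\,|\det(AU_\sigma)| .
\end{equation}
Here $\sigma$ runs over the maximal cones of the tropical fan of $Y$, with multiplicity $m_\sigma$ and lattice basis $U_\sigma$, and $\gamma\in\RR^n$ lies on no rational hyperplane. The degree is zero if the map is not generically finite.

For $V$ over $K$ of dimension $n$, the weighted fan of $V_t$ is the same for all large $t$, since the finitely many initial ideals specialize. The condition $\gamma\in A(t)\sigma$ is semialgebraic in $t$. Hence the degree $\delta(t)$ of $\pi_t$ on $V_t$ is a polynomial for large $t$.

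To compare a special fiber with $\delta(t)$ we perturb it. Let $\mm$ be the set of formal complex Puiseux series in $s$ of positive order. The next lemma uses Weierstrass elimination in the manner of Denef and van den Dries \cite{DD}.

\begin{lemma}\label{local}
Let $X$ be a complex affine variety with coordinate ring $R$. Let $\Phi$ be a finite Boolean combination of equations $g=0$ with $g\in R[[q_1,\dots,q_r,y_1,\dots,y_k]]$. For $p\in X$ and $w\in\QQ_{>0}^r$, put
\[
\nu(p,w)=\#\{y\in\mm^k\mid\Phi(p;s^{w_1},\dots,s^{w_r},y)\}\in\NN\cup\{\infty\}.
\]
Then $\nu$ is constant on the parts of a finite partition into sets $C\times\sigma$, where $C$ is constructible and $\sigma$ consists of the rational points of a relatively open rational polyhedral cone.
\end{lemma}

\begin{proof}
We use lexicographic induction on $(k,r)$, and Noetherian induction on $X$. So we may assume that $R$ is a domain and that every $g$ is nonzero, and we may invert finitely many nonzero elements of $R$.

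Subdivide $\RR^r_{\ge0}$ by a rational simplicial fan refining the normal fans of the Newton polyhedra of all $g$ with respect to $q$. Take a cone meeting $\RR^r_{>0}$, with integer generators $v_1,\dots,v_{r'}$. On its relative interior, substitute $q_i=\prod_j(q_j')^{v_{ji}}$. If $r'<r$, induction applies. If $r'=r$, each $g$ becomes a monomial in $q'$ times a series that is nonzero at $q'=0$. We may therefore assume that $g(0,y)\ne0$ for every $g$.

If $k=0$, we invert the elements $g(0)$. Then no $g$ vanishes, and $\nu$ is constant. If $k\ge1$, we make a general linear change of $y$ and localize $R$ so that the lowest coefficient of each $g(0;0,\dots,0,y_k)$ is a unit. By Weierstrass preparation we may replace $g$ by a monic polynomial in $y_k$ whose other coefficients lie in the ideal $(q,y_1,\dots,y_{k-1})$.

For $y_1,\dots,y_{k-1}\in\mm$, all roots of these polynomials lie in $\mm$. So the number of $y_k\in\mm$ satisfying $\Phi$ equals the number of such $y_k$ in the algebraically closed Puiseux field. It takes finitely many values $j\in\NN\cup\{\infty\}$. By quantifier elimination, each value is characterized by a Boolean combination $\Phi_j$ of equations in $R[[q,y_1,\dots,y_{k-1}]]$. If $\nu_j$ is the counting function of $\Phi_j$, then $\nu=\sum_j j\nu_j$, with $0\cdot\infty=0$. Induction on $k$ and a common refinement finish the proof.
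\end{proof}

\begin{proposition}\label{defect}
Let $A(t)$ have $n$ independent rows. Let $V\subseteq G$ be smooth, irreducible and locally closed over $K$, of dimension $n$, and suppose that $A(t)$ is injective on every tangent space of $V$. Then there are constructible sets $W_1,\dots,W_l$ over $K$ of dimension less than $n$ such that, for all large $t\in\NN$, each $W_{j,t}\cap H_t$ is finite and
\[
\#(V_t\cap H_t)=\delta(t)-\sum_{j=1}^l j\cdot\#(W_{j,t}\cap H_t).
\]
\end{proposition}

\begin{proof}
Every Puiseux point of $G$ is uniquely of the form $p\,s^we^y$ with $p\in G(\CC)$, $w\in\QQ^N$ and $y\in\mm^N$. Its image under $\pi_t$ is $\pi_t(p)\,s^{A(t)w}e^{A(t)y}$. Define
\begin{align*}
\nu(t,p,w)&=\#\{y\in\mm^N\mid p\,s^we^y\in\overline V_t,\ A(t)y=(s,s^2,\dots,s^n)\},\\
\mu_t(p)&=\sum_{w\in\QQ^N,\ A(t)w=0}\nu(t,p,w).
\end{align*}
For every $c\in(\CC^*)^n$, the point $c\cdot(e^s,e^{s^2},\dots,e^{s^n})$ has algebraically independent coordinates over $\CC$. So it has exactly $\delta(t)$ preimages in $\overline V_t$. Sorting them by $p$ and $w$ gives
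\begin{equation}\label{conserve}
\sum_{\pi_t(p)=c}\mu_t(p)=\delta(t)\qquad\text{for every }c\in(\CC^*)^n.
\end{equation}

We claim that $\mu_t$ is the specialization of a constructible function over $K$. Fix the signs of the $w_i$, and introduce variables $q$ for $s$ and for the $s^{|w_i|}$ with $w_i\neq0$. After multiplication by monomials in $q$, the equations defining $\nu$ lie in $R[[q,y]]$. Here $R$ is generated by $t$, the $p_i^{\pm1}$ and the coefficients of equations for $\overline V$. By Lemma \ref{local}, $\nu$ is constant on the parts $C\times\sigma$ of a finite partition, where $C$ is constructible in $(t,p)$ and $\sigma\subseteq\QQ^N$ is a relatively open rational polyhedron. The cardinality of $\sigma\cap\ker A(t)$ is $0$, $1$ or $\infty$. Which case occurs is a semialgebraic condition on $t$, so it is the same for all large $t$. This proves the claim. The values of $\mu_t$ are finite by \eqref{conserve}.

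If $p\in V_t$, the inverse function theorem gives $\nu(t,p,0)\ge1$. Thus $\mu_t-\mathbf 1_{V_t}\ge0$. By \eqref{conserve}, this function has finite support on every fiber of $\pi_t$. It vanishes on a general fiber, which contains $\delta(t)$ points of $V_t$. Hence its support has dimension less than $n$. Let $W_j$ be the set where it equals $j$, and apply \eqref{conserve} with $c=\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
(i) We use induction on $N$ and then on $\dim V$. By Lemma \ref{normal}, we may assume that $A(t)$ has $n$ independent rows. The case $N=0$ is then trivial. By additivity, we may assume that $V$ is smooth, irreducible and locally closed, and that $A(t)$ has constant rank $\rho$ on its tangent spaces.

If $\rho<\dim V$, every nonempty fiber of $\pi_t$ on $V_t$ has positive dimension. Since $V_t\cap H_t$ is finite, it is empty. If $\rho=\dim V=n$, we apply Proposition \ref{defect} and induction on $\dim V$.

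In the remaining case $\dim V<n$. By Theorem \ref{unlikely}, for almost all $t$ the set $V_t\cap H_t$ lies in a fixed finite union of torsion cosets $\eta G'$ of codimension one. Partition the part of $V$ in this union into constructible sets, each contained in one coset. Translation by $\eta^{-1}$ turns $H_t\cap\eta G'$ into the system $z^{A(t)}=\zeta\eta^{-A(t)}$ in $G'$. After splitting, the right side is constant, and induction on $N$ applies.

(ii) Partition $V$ into smooth irreducible pieces on whose tangent spaces $A(t)$ has constant rank, each of the form $Y\setminus\{g=0\}$ with $Y$ closed. Adding $g$ as a coordinate, we may assume that $V$ is such a piece and is closed in $G$. Then $V_t\cap H_t$ is empty or is a smooth closed subvariety of $G$ of a fixed pure dimension $k$. By \cite[Theorem 1]{Huh}, for generic $\xi\in\CC^N$ the form $\sum_i\xi_i\,dz_i/z_i$ has exactly $(-1)^k\chi(V_t\cap H_t)$ zeros on it. Since $\CC$ is uncountable, one $\xi$ works for all large $t\in\NN$. The zeros form the set $V'_t\cap H_t$, where $V'$ consists of the $z\in V$ such that $\xi$ annihilates $T_zV\cap\ker A(t)$. Now apply (i).
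\end{proof}

\section{The Leading Coefficient}\label{s5}

\begin{proof}[Proof of Theorem \ref{lead}]
Let $V$ and $H_t$ be as in \eqref{VH}, so that $A(t)=(t\,\mathrm{Id},-\mathrm{Id})$. Since $\xi$ is generic, $\dim V\le d$. Let $\lambda'$ be the number of points of $V$ over a generic $x$.

The set $H_t$ is cut out by equations of degree $t$. By B\'ezout's inequality, a constructible set over $K$ of dimension less than $d$ meets it in $O(t^{d-1})$ points whenever the intersection is finite. Partition $V$ as in the proof of Theorem \ref{count}(i). Each $d$-dimensional piece contributes $\delta(t)+O(t^{d-1})$ points. This follows from Proposition \ref{defect} if $\rho=d$, and otherwise both the contribution and $\delta(t)$ are zero. Since $A(t)/t$ converges to the projection onto $x$, formula \eqref{trop} shows that the coefficient of $t^d$ in $\delta(t)$ is the degree of this projection. Therefore
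\[
\mldeg(tP)=\lambda't^d+O(t^{d-1}).
\]

The number $\lambda'$ counts the solutions $y$ of $\epsilon\alpha+\beta=\xi$ for generic $x$, $\epsilon$ and $\xi$. The number $\lambda(P)$ counts them for $\epsilon=0$. To compare the two, choose a smooth projective compactification of $U$ with simple normal crossing boundary on which $x$ extends to a morphism to $\mathbb P^d$. Along the fiber over a general $x$, this morphism is a submersion on every stratum. So near each point of that fiber, $x_i\partial_{x_i}$ lifts to a holomorphic vector field $\theta$ tangent to the boundary. As $F$ and the $y_j$ are units on $U$, the functions $\theta\log F$ and $\theta\log y_j$ are holomorphic. On $U$ we have
\[
\alpha_i=\theta\log F-\sum_j\beta_j\,\theta\log y_j .
\]
By compactness, $|\alpha|\le C(1+|\beta|)$ on the fiber $U_x$ for some $C$.

Let $Z\subseteq\CC^{2d}$ be the closure of $(\alpha,\beta)(U_x)$. It has dimension $d$ because $\lambda(P)\geq1$. For $|\epsilon|<1/C$, the inequality shows that the projective closure of $Z$ misses the center of the linear projection $\epsilon\alpha+\beta$. This projection then has degree $\deg Z$ on $Z$. So the degree of $\epsilon\alpha+\beta$ on $U_x$ is the same for all small $\epsilon$, and $\lambda'=\lambda(P)$.
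\end{proof}

\section{Heights and the Exceptional Set}\label{s6}

It remains to prove the finiteness assertion of Theorem \ref{unlikely}. The union of the $V_t$ may have dimension $\dim V+1$, so (ZP) falls short by one. We show that a counterexample would give one consisting of algebraic numbers of bounded degree, and we exclude this by a height inequality.

The separation into height scales, and the degeneration in Lemma \ref{product}, are adapted from the unbounded-height part of \cite{OAI}, which concerns abelian varieties. A related height bound for one-parameter families is due to Amoroso, Masser and Zannier \cite{AMZ}. The use of a predimension follows Zilber \cite{Zilber}.

Let $T_1,\dots,T_m$ be tori, and let $\varphi$ be a homomorphism from $\prod_jT_j$ to a torus of dimension $n$. For $a\in\ZZ_{>0}^m$ put $\varphi_a(x)=\varphi(x_1^{a_1},\dots,x_m^{a_m})$.

\begin{lemma}\label{product}
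Let $Y_j\subseteq T_j$ be irreducible, and suppose that $\varphi$ is not generically finite on $Y=\prod_jY_j$. Then there is a product of subtori $C=\prod_jC_j$ with $\sum_je_{Y_j}(C_j)>\dim\varphi(C)$.
\end{lemma}

\begin{proof}
Let $D_a$ multiply $\Lie T_j$ by $a_j$. The tangent spaces of $Y$ are $D_a$-invariant, so no $\varphi_a$ is generically finite on $Y$. Let $\mathcal S$ be given by Lemma \ref{weak} for $Y$. Choose $a$ so that $\dim\varphi_a(T')$ is maximal for every $T'\in\mathcal S$. Apply the lemma at a general $z\in Y$ to the identity component of $\ker\varphi_a$. It gives $T'\in\mathcal S$ with
\[
\dim(T_zY\cap\Lie T')>\dim\varphi_a(T').
\]
As $\tau\to\infty$, the space $D_{(\tau,\tau^2,\dots,\tau^m)}\Lie T'$ converges to a direct sum of rational subspaces $\Lie C_j$. By semicontinuity, $\dim(T_zY\cap\Lie C)\ge\dim(T_zY\cap\Lie T')$. By the choice of $a$, we also have $\dim\varphi(C)\le\dim\varphi_a(T')$. Only finitely many $C$ arise, so for general $z$ we have $\dim(T_zY\cap\Lie C)=\sum_je_{Y_j}(C_j)$.
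\end{proof}

Let $h$ be the logarithmic Weil height. We measure degrees and heights in a torus through the Segre embedding of a power of $\mathbb P^1$. We use the following case of Dill's version \cite[Theorem 1.1]{Dill} of the generalized Vojta inequality of R\'emond \cite{Remond}.

\begin{theorem}[Vojta--R\'emond inequality]\label{vojta}
Let $m\ge2$. Let $X_j\subseteq T_j$ be irreducible varieties over $\Qb$ of positive dimension and of degree at most $D$, and let $x_j\in X_j(\Qb)$. Let $\mathcal M$ be the pullback of $\mathcal O(1,\dots,1)$ from $(\mathbb P^1)^n$ to the closure of the graph of $\varphi_a$. Suppose that
\begin{equation}\label{inter}
(\mathcal M^{\dim Y}\cdot\mathcal Y)\ge\prod_ja_j^{\dim Y_j}
\end{equation}
for every product $Y$ of irreducible varieties with $x_j\in Y_j\subseteq X_j$, where $\mathcal Y$ is the closure of the graph over $Y$. There is $c>0$, depending only on $D$, the $T_j$ and $\varphi$, such that if $a_j\ge ca_{j+1}$ for $j<m$ and $h(x_j)\ge c(h(X_j)+1)$ for all $j$, then
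\[
\sum_ja_jh(x_j)\le c\,h(\varphi_a(x)).
\]
\end{theorem}

In the notation of \cite{Dill}, take $U^0=\prod_jX_j$, $\mathcal P=\mathcal N_a\otimes\mathcal M$, $t_2=\theta=\delta_j=1$ and $\omega=0$. The bundle $\mathcal P\otimes\mathcal M^{-1}$ is generated by products of $a_j$-th powers of Segre coordinates. The parameter $t_1$ depends only on $\varphi$, since each coordinate of $\varphi_a$ is a quotient of monomials whose multidegree is a fixed multiple of $a$.

Inequality \eqref{inter} holds whenever $\varphi$ is generically finite on $Y$. Indeed, some $\dim Y$ coordinates of $\varphi$ then have positive degree on $Y$. The cones of the tropical fan of $Y$ are products, so they are $D_a$-invariant. By \eqref{trop}, passing from $\varphi$ to $\varphi_a$ multiplies that degree by $\prod_ja_j^{\dim Y_j}$, and the result is a lower bound for the left side of \eqref{inter}.

Fix a nonprincipal ultrafilter on $\NN$, and denote ultrapowers by a left star. We write $S\prec S'$ if $S/S'$ is infinitesimal, and $S\asymp S'$ if both ratios are finite. Let $E$ be the multiplicative group of ${}^*\CC$ modulo the ordinary roots of unity. It is a $\QQ$-vector space, which we write additively. Let $E_0\subseteq E$ be the subspace coming from ${}^*\Qb$. The height is a seminorm on $E_0$, and it extends by homogeneity to linear combinations with coefficients in ${}^*\QQ$. For $S\succ1$, the set
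\[
\mathbb F_S=\{x\in{}^*\Qb\mid h(x)\prec S\}
\]
is an algebraically closed field.

A \emph{layer of scale} $S\in{}^*\NN$ is a nonzero finite-dimensional subspace $B\subseteq E_0$ whose nonzero elements all have height $\asymp S$. For $S\succ1$, let $d(B)\geq1$ be the transcendence degree of $B$ over $\mathbb F_S$. An \emph{asymptotic relation} between layers $B_j$ of scales $S_j$ is a tuple $(b_j)\in\bigoplus_jB_j$ with
\[
h\Bigl(\sum_jb_j/S_j\Bigr)\prec1.
\]

\begin{proposition}\label{high}
Let $B_1,\dots,B_m$ be layers of scales $1\prec S_1\prec\dots\prec S_m$, where $m\ge1$.
\begin{itemize}
\item[(i)] Their space $R$ of asymptotic relations satisfies $\dim R<\sum_jd(B_j)$.
\item[(ii)] Let $B_0$ be a layer of scale $1$ spanned by constant sequences. The space $R$ of asymptotic relations between $B_0,\dots,B_m$ satisfies $\dim R\le\sum_{j\geq1}d(B_j)$.
\end{itemize}
\end{proposition}

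\begin{proof}
(i) Take a counterexample with $\sum_j\dim B_j$ minimal. A single layer has no nonzero relation, so $m\ge2$. Choose a point $x_j$ of a torus $T_j$ whose coordinates represent a basis of $B_j$, and let $X_j$ be its locus over $\mathbb F_{S_j}$. Then $X_j$ is represented by a sequence of irreducible varieties of dimension $d(B_j)$ and bounded degree. Its Chow form has coefficients in $\mathbb F_{S_j}$, so $h(X_j)\prec S_j$. An integral basis of $R$ defines a homomorphism $\varphi$ on $\prod_jT_j$.

For every fixed product of subtori $C$ we have
\begin{equation}\label{minimal}
\sum_je_{X_j}(C_j)\le\dim\varphi(C).
\end{equation}
This is clear for $C=1$. Otherwise let $B_j'\subseteq B_j$ be given by the characters trivial on $C_j$. By minimality, $\sum_jd(B'_j)\ge\dim(R\cap\bigoplus_jB_j')$, where $d(0)=0$. Subtracting this from $\sum_jd(B_j)\le\dim R$ gives \eqref{minimal}.

Suppose that, for a set of indices in the ultrafilter, $\varphi$ is not generically finite on some subproduct through $x$. Lemma \ref{product} gives $C$, depending on the index, with
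\[
\sum_j\dim_{x_j}(X_j\cap x_jC_j)>\dim\varphi(C).
\]
Apply Lemma \ref{weak} in each factor to obtain $C'=\prod_jC'_j$. Since $\dim\varphi(C')\le\dim\varphi(C)+\dim C'-\dim(C\cap C')$, the same inequality holds for $C'$. As $C'$ ranges over a finite set, we may take it to be fixed. The point $x_j$ is generic on $X_j$, so the left side is then $\sum_je_{X_j}(C_j')$. This contradicts \eqref{minimal}. Hence \eqref{inter} holds.

We now apply Theorem \ref{vojta} with $a_j=\lfloor S_m/S_j\rfloor$. For $(b_j)\in R$ we have
\[
h\Bigl(\sum_ja_jb_j\Bigr)\le S_m\,h\Bigl(\sum_jb_j/S_j\Bigr)+O(S_{m-1})\prec S_m .
\]
Thus $h(x_m)\le c\,h(\varphi_a(x))\prec S_m$, a contradiction.

(ii) The data are described by countably many limits along the ultrafilter. These concern the scales, the heights of the elements of the layers and of their loci, and the relations. They all hold as ordinary limits along a subsequence. Running through this subsequence at $l$ sufficiently different speeds, we obtain $l$ copies of $B_1,\dots,B_m$, where all scales of each copy are $\succ$ those of the previous one. The numbers $d(B_j)$ do not increase, and each copy satisfies the relations $R$ with the same constant layer $B_0$.

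Take one relation for each copy, such that the $B_0$-components sum to zero. This gives a relation between the copied layers alone. Since $R\cap B_0=0$, these form a space of dimension at least $l\dim R-\dim B_0$. By (i), this is less than $l\sum_jd(B_j)$. Let $l\to\infty$.
\end{proof}

\begin{proof}[Proof of the finiteness assertion in Theorem \ref{unlikely}]
Assume (ZP), and suppose that no finite set $M$ works for all large $t$. Then there are $t_i\to\infty$ and $z_i\in V_{t_i}\cap H_{t_i}$ with $z_i^m\ne1$ for $0<|m|\le i$. Let $t$ and $z$ be the classes of these sequences. Raising to the power $t$ makes $E$ a $\QQ[t]$-module. For a finite-dimensional $\QQ$-subspace $B\subseteq E$, put
\[
\rho(B)=\dim_\QQ B-\rk_{\QQ[t]}(\QQ[t]B),\qquad\Delta(B)=\trdeg_{\CC(t)}B-\rho(B).
\]
The coordinates of $z$ are independent over $\QQ$ in $E$, and their span has $\Delta\le\dim V-n<0$.

\emph{Step 1: a canonical counterexample.} A basis of any $B$ is a generic point of a complex variety contained in no proper algebraic subgroup. The members of the representing sequence lie in subgroups of codimension $\rho(B)$. So (ZP) gives $\trdeg_\CC B\ge\rho(B)$, and hence $\Delta(B)\ge-1$. Transcendence degree and rank are submodular, so
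\[
\Delta(B+B')+\Delta(B\cap B')\le\Delta(B)+\Delta(B').
\]
The subspaces with $\Delta=-1$ are therefore closed under intersection. From now on, let $B$ be the smallest one. Its preimage $\Gamma$ in ${}^*\CC$ is countable.

\emph{Step 2: bounded degree.} Automorphisms of $\CC$ act termwise on ${}^*\CC$ and preserve $\Delta$, so they preserve $\Gamma$. A sequence of transcendental numbers has an uncountable orbit, because the countable field it generates has uncountably many algebraically independent conjugates. Hence $\Gamma\subseteq{}^*\Qb$.

The fields ${}^*\Qb$ and $\CC$ are linearly disjoint over $\Qb$. So $\Delta=\trdeg_{\QQ(t)}-\rho$ on subspaces of $E_0$. This expression is preserved by every sequence of elements of $\operatorname{Gal}(\Qb/\QQ)$, and thus such sequences preserve $\Gamma$. An ultraproduct of finite sets is finite or uncountable. Therefore every element of $\Gamma$ has bounded degree over $\QQ$.

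\emph{Step 3: layers.} Splitting the filtration of $B$ by order of magnitude of the height, we write
\[
B=B_0\oplus B_1\oplus\dots\oplus B_m .
\]
Here $B_1,\dots,B_m$ are layers of scales $1\prec S_1\prec\dots\prec S_m$, and $B_0$ consists of the elements of finite height. By Northcott's theorem, $B_0$ is spanned by constant sequences. It is zero or a layer of scale $S_0=1$.

Put $j$ and $j'$ in the same class if $S_j\asymp t^kS_{j'}$ for some $k\in\ZZ$, and normalize the scales so that equality holds. Let $R_c$ be the space of asymptotic relations within the class $c$. We claim that
\begin{equation}\label{graded}
\rho(B)\le\sum_c\dim R_c .
\end{equation}
For each $c$, select vectors from bases of its layers that form a basis of a complement of $R_c$. Suppose that the selected vectors satisfy a nontrivial relation $\sum_{j,k}t^kb_{jk}=0$ with $b_{jk}\in B_j$. The nonzero terms with $t^kS_j$ of the largest order all belong to one class, and they give a nonzero element of $R_c$ in the complement. This is impossible. So the selected vectors are independent over $\QQ[t]$, which proves \eqref{graded}.

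Let $l$ be the number of classes other than the class of $0$. Proposition \ref{high} and \eqref{graded} give
\[
\sum_{j\ge1}d(B_j)\ge\rho(B)+l .
\]
The layers below $B_j$ lie in $\mathbb F_{S_j}$, so the left side is at most $\trdeg_\QQ B$.

\emph{Step 4: the missing dimension.} The height of $t$ is $\log t$. If some $S_j\asymp\log t$, then $l\ge1$. Otherwise we can insert $t$ among the layers according to its height. It is transcendental over the lower layers, which lie in $\mathbb F_{\log t}$, and it belongs to $\mathbb F_{S_j}$ for the higher ones. In both cases $\trdeg_\QQ(B,t)\ge\rho(B)+1$. This means $\Delta(B)\ge0$, a contradiction.
\end{proof}

\section{Simplices, Cross Polytopes and Trapezoids}\label{s7}

We first compute $\lambda(P)$ for three families studied in \cite{AO}.

\begin{example}[Simplices and cubes]
If $P$ is a simplex, the vertex model has ML degree one and the lattice index is $\nvol(P)$. So $\lambda(P)=\nvol(P)$ and $\mldrop(tP)=O(t^{d-1})$. For the cube $C_d=[-1,1]^d$, the function $F$ is a product of $d$ binomials in separate variables, and $\lambda(C_d)=2^d$. This agrees with $\mldeg(tC_d)=(2t)^d$.
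\end{example}

\begin{example}[Cross polytopes]
Let $P=\operatorname{conv}(\pm e_1,\dots,\pm e_d)$. With $u=x_i^{-1}$ we have
\[
c_{e_i}=\frac1{1-u}\prod_{j\ne i}\frac{1-u^2}{(1-ux_j)(1-u/x_j)},\qquad c_{-e_i}=(-1)^du\,c_{e_i}.
\]
All proper faces are simplices. So the vertex model has a drop only if $\sum_i\pm\sqrt{c_{e_i}c_{-e_i}}=0$ for some choice of signs. The functions $\sqrt{x_i}$ are linearly independent over $\CC(x)$, so this fails for generic $x$. Therefore $\mldeg(tP)=2^dt^d+O(t^{d-1})$.
\end{example}

Finally, we show that $q_P$ need not be a polynomial, although $P$ has integer vertices.

\begin{proposition}
Let $P=\operatorname{conv}\{(0,0),(1,0),(0,1),(3,1)\}$. For $t\ge3$,
\[
\mldeg(tP)=\begin{cases}4t^2,&t\text{ even},\\4t^2-t,&t\text{ odd}.\end{cases}
\]
\end{proposition}

\begin{proof}
Put $n=t+1$ and $k(y)=1+y+\dots+y^t$. Then $(1-x)f_t=k(y)-x^nk(z)$ with $z=x^2y$. In the local coordinates $y,z$, the curve $(1-x)f_t=0$ has the equation $y^{n/2}k(y)=z^{n/2}k(z)$ for suitable branches. A point of it is singular exactly when $y$ and $z$ are roots of
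\[
g(y)=nk(y)+2yk'(y)=\sum_{j=0}^t(n+2j)y^j .
\]
By the Enestr\"om--Kakeya theorem, these roots satisfy $|y|\le(3n-4)/(3n-2)$. We have
\[
(y-1)g=2n-\bigl(3n-(3n-2)y\bigr)k .
\]
Differentiating shows that a double root would equal $3n^2/((3n-2)(n-2))>1$. So the roots are simple and all singular points are nodes.

At a root $y$, put $\omega=2k(y)/(n-2)$. The identity gives
\[
\frac1\omega=\frac{(n-2)(3n-(3n-2)y)}{4n},\qquad y^n=\frac{(n-2)(1+\omega)}{3n-2}.
\]
Thus $\operatorname{Re}(1/\omega)\ge(n-2)/n\ge1/2$, and $y^nk(y)^2$ is a fixed multiple of $\omega^2(1+\omega)$. If two distinct roots gave the same value, then $(1/\omega+1/\omega')(1+\omega+\omega')=1$. But the first factor has modulus at least one and the second has modulus greater than one. Hence $y=z$ at every singular point.

The singular points are therefore given by $g(y)=0$ and $x^2=x^n=1$. At those with $x=1$, one branch is the line $x=1$, so $f_t$ is nonsingular there. The curve $f_t=0$ thus has $t$ nodes if $t$ is odd, and it is smooth if $t$ is even. Its edge polynomials have simple roots, so its Euler characteristic is $-4t^2$ plus the number of nodes. By \cite{Huh}, the ML degree is the negative of this number.
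\end{proof}

Since the ML degree is multiplicative on products \cite[Section 5]{AO}, the polytope $P\times C_{d-2}$ has period two in every dimension $d\ge2$.

\end{document}
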